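\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\St}{St}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\sf T}}

\title{Sharp Gap Conditions for the Spectral Partitioning of Reducible
Tensors using Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

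\begin{document}
\maketitle

\begin{abstract}
Best rank-$(r,r,s)$ approximation, with the same subspace in the first two
modes, is studied for a tensor whose slices are symmetric and have a common
block diagonal structure. For two blocks and $r=2$, Eld\'en and Dehghan
showed that the solution exhibits the blocks if it is unique and its core is
larger than any core obtainable from one block. It is proved here that
uniqueness can be dropped if the squared norm of the core is larger by a
factor $8/7$. This holds for every stationary point, and $8/7$ cannot be
lowered. For any number of blocks and any ranks, an analogue of the ratio of
consecutive squared eigenvalues is introduced. Every solution has block form
if this ratio exceeds $4$, and $2$ suffices when there is one vector per
block. As constants independent of the dimensions, ranks and number of
blocks, these too are optimal, even for normalized adjacency matrices of
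weighted graphs. When the block diagonal part of a general tensor strictly
satisfies one of the conditions, all solutions and near-solutions are shown
to lie within an explicit distance of block form.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Spectral graph partitioning \cite{chung,lux} rests on two facts. The leading
eigenspace of the normalized adjacency matrix of a disconnected graph is
spanned by vectors supported on single components, and a gap in the spectrum
makes this eigenspace stable \cite{dk}. Eld\'en and Dehghan \cite{ed}
extended the method to a sequence of graphs on the same vertices, stored as
the slices of a tensor $\cA\in\RR^{m\times m\times n}$. The eigenvalue
problem is replaced by the best rank-$(r,r,s)$ approximation problem
\begin{equation}\label{eq:problem}
 \Phi_*=\max_{X,Z}\Phi(X,Z),\qquad \Phi(X,Z)=\|\cA\cdot(X,X,Z)\|^2,
 \qquad X\tp X=I_r,\quad Z\tp Z=I_s .
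\end{equation}

Their central result \cite[Lemma 5.1 and Proposition 5.2]{ed} concerns a
nonnegative tensor $\cA=\diag(\cA_1,\cA_2)$ with irreducible blocks, $r=2$,
and $s\le2$. Let $\mu$ be the largest value of $\Phi$ that is attained with
both columns of $X$ in the same block. If $\Phi_*>\mu$, \emph{and if the
solution is unique}, then it is in indicator form,
\[
 X=\begin{pmatrix}u_1&0\\0&u_2\end{pmatrix},
\]
and the partition can be read off.

Uniqueness of the global maximum of a nonconvex problem is not something one
can see from a computed solution. Nor is it generic here. We will find an
open set of block diagonal tensors with $\Phi_*>\mu$ for which the best
rank-$(2,2,3)$ approximation is not unique and never respects the blocks. In
this paper we determine how large a gap is needed to do without uniqueness.
None of the following sufficient conditions requires nonnegativity or
irreducibility, and $s$ is arbitrary.

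\begin{enumerate}
\item For two blocks, $r=2$ and $\cA\ne0$, every \emph{stationary point}
with $\Phi\ge\frac87\mu$ is in indicator form (Theorem~\ref{thm:two}). The
result thus applies to the points that iterative methods compute.

\item For any number of blocks and any $r$, distribute the $r$ dimensions
among the blocks. Suppose that, relative to this distribution, each dimension
removed costs at least $\sigma$ and each dimension added gains at most $\rho$
(Definition~\ref{def:sep}). If $\sigma>4\rho$, then every solution has block
form with that distribution. With one dimension per block, $\sigma>2\rho$ is
enough (Theorem~\ref{thm:general}).

\item The constants $8/7$, $2$ and $4$ cannot be lowered, even for tensors of
normalized adjacency matrices with positive blocks
(Theorem~\ref{thm:sharp}). The examples for $2$ and $4$ have large ranks, and
those for $2$ have many blocks. For matrices all three constants are $1$.

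\item If the block diagonal part of a tensor strictly satisfies one of the
gap conditions, then the distance from any solution to block form is bounded
linearly in the off-diagonal part, with explicit constants
(Theorem~\ref{thm:pert}).
\end{enumerate}

The gap conditions are an alternative to uniqueness and do not follow from
it. The case of a unique solution is settled separately, for all ranks and
any number of blocks, in Proposition~\ref{prop:unique}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:matrix}
restates the matrix case in a form that can be generalized. Block forms and
the tensor gap are defined in Section~\ref{sec:blocks}. The structure
theorems are proved in Section~\ref{sec:main} and extended to nearly
reducible tensors in Section~\ref{sec:pert}. Section~\ref{sec:examples}
contains the extremal examples. Two auxiliary lemmas are given in the
appendices.

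Nearly reducible tensors are treated in \cite{ed} through the perturbation
theory of Eld\'en and Savas \cite{es}, which is a local, first order analysis
at a nondegenerate solution. The bounds in \cite{lryz} and the multilayer
clustering results in \cite{jllx} start from a tensor of low multilinear
rank, and those in \cite{ay} from an orthogonally decomposable one. We
assume neither structure. Algorithms that maximize the block diagonal part of
the core are studied in \cite{lwy}; there the block structure is built into
the objective function. We are not aware of an earlier gap condition for the
solutions of \eqref{eq:problem} to have block form.

\section{Notation and Preliminaries}
\label{sec:prelim}

\subsection{Tensors and Multilinear Products}

We use the notation of \cite{ed}. The 3-slices of
$\cA\in\RR^{m\times m\times n}$ are $A_k=\cA(:,:,k)$. They are always assumed
to be symmetric, i.e., $\cA$ is (1,2)-symmetric. The tensor
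$\cA\cdot(X,Y,Z)$ has the slices $X\tp B_kY$, where
\begin{equation}\label{eq:Bk}
 B_k=\sum_l z_{lk}A_l .
\end{equation}
If $u$ and $v$ are vectors, $\cA\cdot(u,v,Z)$ is regarded as a vector. The
symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean
(Frobenius) inner product and norm, and $\St(m,r)$ is the set of $m\times r$
matrices with orthonormal columns. For a real number $x$ we write
$\bar x=1-x$ and $x_+=\max(x,0)$.

\subsection{Best Rank-$(r,r,s)$ Approximation}

Let $1\le r\le m$ and $1\le s\le n$. The orthogonal projection of $\cA$ on
the subspaces spanned by $X$, $X$ and $Z$ has the core $\cA\cdot(X,X,Z)$ and
the squared error $\|\cA\|^2-\Phi(X,Z)$, see \cite{lmv}. A \emph{solution} is
a global maximizer in \eqref{eq:problem}. The value $\Phi(X,Z)$ depends only
on the ranges of $X$ and $Z$, and it does not decrease when they are
enlarged. A solution is \emph{unique} if these ranges are.

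\section{Background: Block Diagonal Matrices}
\label{sec:matrix}

Let $n=1$, so that the tensor is a symmetric block diagonal matrix, and order
its eigenvalues so that $\lambda_1^2\ge\lambda_2^2\ge\cdots$. Suppose that
$r_\nu$ of the first $r$ belong to block $\nu$. If we may use $k_\nu$
dimensions in block $\nu$, the best value $\beta(\bk)$ of $\Phi$ is obtained
by adding the $k_\nu$ largest squared eigenvalues of each block. Therefore,
with $\sigma=\lambda_r^2$ and $\rho=\lambda_{r+1}^2$,
\begin{equation}\label{eq:sep}
 \beta(\bk)\le\beta(\br)-\sigma\sum_\nu(r_\nu-k_\nu)_+
 +\rho\sum_\nu(k_\nu-r_\nu)_+ .
\end{equation}
If $\sigma>\rho$, the optimal subspace splits along the blocks. Inequality
\eqref{eq:sep} does not mention eigenvalues, and we will take it as the
definition of a gap for tensors.

\section{Block Structure of Tensors}
\label{sec:blocks}

\subsection{Reducibility and Block Form}

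The reducible tensors that we consider are block diagonal in the first two
modes,
\begin{equation}\label{eq:blockdiag}
 \cA=\diag(\cA_1,\dots,\cA_q)\neq0,\qquad
 \cA_\nu\in\RR^{m_\nu\times m_\nu\times n}.
\end{equation}
The slices of $\cA_\nu$ are denoted $A_{\nu k}$, and $X_\nu$ consists of the
rows of $X$ in block $\nu$.

A \emph{type} is an integer vector $\bk=(k_1,\dots,k_q)$ with
$0\le k_\nu\le\min(m_\nu,r)$. Its sum need not be $r$. A matrix with
orthonormal columns has \emph{block form of type $\bk$} if it has the same
range as some $\diag(Y_1,\dots,Y_q)$ with $Y_\nu\in\St(m_\nu,k_\nu)$. Block
form of type $\one=(1,\dots,1)$ is called \emph{indicator form}; we impose no
sign condition. For a block diagonal representative of an indicator form, the
slices of the core are diagonal. We put
\[
 \beta(\bk)=\max\{\Phi(Y,Z):\ Y\text{ has block form of type }\bk,\
 Z\in\St(n,s)\}.
\]
The letter $\br$ always denotes a type with $\sum_\nu r_\nu=r$.

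\begin{definition}\label{def:sep}
Let $\sigma,\rho\ge0$. The tensor \eqref{eq:blockdiag} is
\emph{$(\sigma,\rho)$-separated at $\br$} if \eqref{eq:sep} holds for every
type $\bk$.
\end{definition}

Only matrices in block form enter this definition. For a general
$X\in\St(m,r)$ we measure the deviation from block form by
\[
 \ell(X)=\min\{r-\|Y\tp X\|^2:\ Y\text{ has block form of type }\br\}.
\]
This is the smallest possible sum of squared sines of the principal angles
between $X$ and such a $Y$. It vanishes exactly when $X$ has block form of
type $\br$. Let $x_{\nu1}\ge\dots\ge x_{\nu r}$ be the eigenvalues of
$X_\nu\tp X_\nu$. Since $\sum_\nu X_\nu\tp X_\nu=I_r$, they lie in $[0,1]$
and their total sum is $r$. The maximum of $\|Y_\nu\tp X_\nu\|^2$ is
$\sum_{i\le r_\nu}x_{\nu i}$, and hence
\begin{equation}\label{eq:ell}
 \ell(X)=\sum_\nu\sum_{i\le r_\nu}(1-x_{\nu i})
 =\sum_\nu\sum_{i>r_\nu}x_{\nu i}.
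\end{equation}

\subsection{Normalized Slices}

The normalized adjacency matrix of a weighted graph, loops allowed, is
$D^{-1/2}MD^{-1/2}$, where $M$ holds the weights and the diagonal matrix $D$
holds the row sums of $M$. Every symmetric matrix $S$ with positive entries
and spectral radius $1$ is of this form: if $Sv=v$ with $v>0$, take
$M=\diag(v)S\diag(v)$.

We call \eqref{eq:blockdiag} a \emph{positive graph tensor} if every
$A_{\nu k}$ has positive entries and spectral radius $1$. Such a tensor is
nonnegative and normalized, and its blocks are irreducible, in the sense of
\cite{ed}.

\subsection{First Order Conditions}

Let $F_k=X\tp B_kX$ be the slices of the core. The Euclidean gradient of
$\Phi$ with respect to $X$ is $4\sum_kB_kXF_k$. At a stationary point of
\eqref{eq:problem} its columns lie in the range of $X$, cf.\ \cite{es}, so
that
\begin{equation}\label{eq:stat}
 \sum_kB_kXF_k=X\sum_kF_k^2 .
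\end{equation}
Stationarity with respect to $Z$ will not be needed.

\section{Best Approximations of Reducible Tensors}
\label{sec:main}

We first dispose of unique solutions by a standard symmetry argument.

\begin{proposition}\label{prop:unique}
Let $\cA$ have the structure \eqref{eq:blockdiag}, with arbitrary $q$, $r$
and $s$. If the solution $(X,Z)$ is unique, then $X$ has block form.
\end{proposition}

\begin{proof}
Let $S_\nu$ be the diagonal matrix with entries $-1$ in block $\nu$ and $1$
elsewhere. Then $S_\nu A_kS_\nu=A_k$, so $(S_\nu X,Z)$ is also a solution.
Thus the range of $X$ is invariant under all the block projectors
$(I-S_\nu)/2$.
\end{proof}

This contains \cite[Lemma 5.1]{ed}. The argument given there deletes the
off-diagonal blocks of the approximating tensor and makes no use of
uniqueness. However, the deletion can raise the rank, and
Example~\ref{ex:two} shows that the conclusion can fail if uniqueness is
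simply omitted.

In the rest of the section we prove inequalities of the form
\begin{equation}\label{eq:growth}
 \Phi(X,Z)\le\beta(\br)-\gamma\,\ell(X)\qquad
 \text{for all }X\in\St(m,r),\ Z\in\St(n,s).
\end{equation}
Since $\Phi_*\ge\beta(\br)$, such an inequality with $\gamma>0$ implies that
every solution has block form of type $\br$.

\subsection{Two Blocks and Rank $(2,2,s)$}

Let $q=r=2$, $m_1,m_2\ge2$ and $\br=(1,1)$, and put
\[
 \mu_1=\beta(2,0),\qquad\mu_2=\beta(0,2),\qquad\mu=\max(\mu_1,\mu_2)>0 .
\]
The inequalities assumed in \cite[Proposition 5.2]{ed} say that $\Phi_*>\mu$.

\begin{theorem}\label{thm:two}
In this setting the following hold.
\begin{enumerate}
\item[(a)] Let $(X,Z)$ satisfy \eqref{eq:stat}, and suppose that its value
$\Phi=\Phi(X,Z)$ satisfies $\Phi>\mu$ and
\begin{equation}\label{eq:cube}
 (\Phi-\mu_1)^{1/3}+(\Phi-\mu_2)^{1/3}\ge\Phi^{1/3}.
\end{equation}
Then $X$ is in indicator form. In particular, this is true of every
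stationary point with $\Phi\ge\frac87\mu$.
\item[(b)] If $\Phi_*>\frac87\mu$, then \eqref{eq:growth} holds with
$\gamma=\frac78\Phi_*-\mu$.
\item[(c)] If $s=1$ and $\Phi_*>\mu$, then \eqref{eq:growth} holds with
$\gamma=\Phi_*-\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the CS decomposition. After multiplying $X$ from the right by an
orthogonal matrix we have $X_1\tp X_1=\diag(x,y)$ with $1\ge x\ge y\ge0$, and
\[
 X_1=\begin{pmatrix}\sqrt x\,u_1&\sqrt y\,u_2\end{pmatrix},\qquad
 X_2=\begin{pmatrix}\sqrt{\bar x}\,v_1&\sqrt{\bar y}\,v_2\end{pmatrix},
\]
where $u_1,u_2$ and $v_1,v_2$ are orthonormal pairs. By \eqref{eq:ell},
$\ell(X)=\bar x+y$. Put $a_{ij}=\cA_1\cdot(u_i,u_j,Z)$ and
$b_{ij}=\cA_2\cdot(v_i,v_j,Z)$. Then
\begin{equation}\label{eq:constraints}
 \sum_{i,j}\|a_{ij}\|^2\le\mu_1,\qquad \sum_{i,j}\|b_{ij}\|^2\le\mu_2,\qquad
 \|a_{11}\|^2+\|b_{22}\|^2\le\Phi_* .
\end{equation}
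The mode-3 fibers of the core are
\[
 f_{11}=xa_{11}+\bar xb_{11},\qquad f_{22}=ya_{22}+\bar yb_{22},\qquad
 f_{12}=\sqrt{xy}\,a_{12}+\sqrt{\bar x\bar y}\,b_{12}.
\]
With $w_i=\|f_{ii}\|^2$ and $w=\|f_{12}\|^2$ we have $\Phi=w_1+w_2+2w$.
Interchanging both the blocks and the columns replaces $(x,y)$ by
$(\bar y,\bar x)$, and swaps $w_1$ with $w_2$ and $\mu_1$ with $\mu_2$. We
refer to this as the \emph{interchange}.

\medskip
(a) Choose a real number $t$ such that
\begin{equation}\label{eq:t}
 \sqrt{xy}\,\langle a_{12},f_{12}\rangle=tw,\qquad
 \sqrt{\bar x\bar y}\,\langle b_{12},f_{12}\rangle=\bar tw .
\end{equation}
This is possible because the left hand sides add up to $w$ and vanish if
$w=0$. The interchange replaces $t$ by $\bar t$.

Suppose that $X$ is not in indicator form. Then $y>0$ or $\bar x>0$, and by
the interchange we may assume $y>0$. Multiply the first block row of
\eqref{eq:stat} by $X_1\tp$. The diagonal entries give
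\[
 x\langle a_{11},f_{11}\rangle+tw=x(w_1+w),\qquad
 y\langle a_{22},f_{22}\rangle+tw=y(w_2+w).
\]
We now use $\|a\|^2\ge2\xi\langle a,f\rangle-\xi^2\|f\|^2$ three times, with
$\xi=1$, $\xi=t/\sqrt{xy}$, and $\xi=c$, where $c$ is arbitrary:
\[
 \|a_{11}\|^2\ge w_1+2\Big(1-\frac tx\Big)w,\qquad
 \|a_{12}\|^2\ge\frac{t^2w}{xy},\qquad
 \|a_{22}\|^2\ge(2c-c^2)w_2+2c\Big(1-\frac ty\Big)w .
\]
Inserting these in the first inequality of \eqref{eq:constraints} we get
\begin{equation}\label{eq:key}
 0<\Phi-\mu_1\le(1-c)^2w_2-2w\Big(c-\frac tx\Big)\Big(1-\frac ty\Big).
\end{equation}
The choice $c=1$ shows that $w>0$ and $y<t<x$. Hence $\bar tw\ne0$, and
\eqref{eq:t} gives $\bar x>0$. The choice $c=t/x$ then yields $w_2>0$ and
\[
 \Phi-\mu_1\le(1-t/x)^2w_2<\bar t^{\,2}w_2 .
\]
As $\bar x>0$, the same argument applies after the interchange and gives
$\Phi-\mu_2<t^2w_1$. By H\"older's inequality,
\[
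 (\Phi-\mu_1)^{1/3}+(\Phi-\mu_2)^{1/3}
 <\bar t^{\,2/3}w_2^{1/3}+t^{2/3}w_1^{1/3}\le(w_1+w_2)^{1/3}\le\Phi^{1/3},
\]
which contradicts \eqref{eq:cube}. Finally, $\Phi\ge\frac87\mu$ gives
$\Phi-\mu_i\ge\Phi/8$ for $i=1,2$, and thus \eqref{eq:cube}.

\medskip
(b) Let $(X,Z)$ be arbitrary. It is enough to prove
$\Phi\le\Phi_*-\gamma(\bar x+y)$, because this inequality, applied to a
solution, also shows that $\Phi_*=\beta(1,1)$. By continuity in $(x,y)$ we
may assume $0<y<x<1$. Put $\tau_1=\|a_{11}\|$ and $\tau_2=\|b_{22}\|$, choose
$\theta\in[0,1]$ with $\theta\tau_1=\bar\theta\tau_2$, and call the common
value $\kappa$. Then
\begin{equation}\label{eq:kappa}
 \kappa^2=\theta\bar\theta\,\tau_1\tau_2\le\tfrac18(\tau_1^2+\tau_2^2)
 \le\tfrac18\Phi_* .
\end{equation}
This time define
\[
 t=y+\theta(x-y),\qquad \omega_1=\frac{xy}{t},\qquad
 \omega_2=\frac{\bar x\bar y}{\bar t},\qquad\omega=\omega_1+\omega_2 .
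\]
Since $y\le t\le x$, we have $\omega_1\ge y$ and $\omega_2\ge\bar x$. As a
function of $t$, $\omega$ is convex and equals $1$ at $t=y$ and at $t=x$.
Therefore $\bar x+y\le\omega\le1$.

By the Cauchy--Schwarz inequality,
$\|\xi a+\zeta b\|^2\le p\|a\|^2+p'\|b\|^2$ whenever $p,p'>0$ and
$\xi^2/p+\zeta^2/p'=1$. This gives
\[
 w\le\omega_1\|a_{12}\|^2+\omega_2\|b_{12}\|^2,\qquad
 w_2\le\omega_1\|a_{22}\|^2+p'\tau_2^2,
\]
where
\[
 p'=\frac{\bar y^2\omega_1}{\omega_1-y^2}
 =1-\omega_1+\frac{(\omega_1-y)^2}{\omega_1-y^2}.
\]
Here $0\le\omega_1-y=\omega_1\bar\theta(x-y)/x\le\omega_1\bar\theta\bar y$
and $\omega_1-y^2\ge\omega_1\bar y$, so the last fraction is at most
$\omega_1\bar\theta^2$. We obtain the first of the inequalities
\[
 w_2\le\omega_1\big(\|a_{22}\|^2+\kappa^2\big)+(1-\omega_1)\tau_2^2,\qquad
 w_1\le\omega_2\big(\|b_{11}\|^2+\kappa^2\big)+(1-\omega_2)\tau_1^2 .
\]
The second follows by the interchange, which replaces $\theta$ by
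$\bar\theta$ and $t$ by $\bar t$. Adding up, and using
\eqref{eq:constraints} and \eqref{eq:kappa},
\begin{align*}
 \Phi&\le\omega_1(\mu-\tau_1^2)+\omega_2(\mu-\tau_2^2)+\omega\kappa^2
 +(1-\omega_1)\tau_2^2+(1-\omega_2)\tau_1^2\\
 &=\omega(\mu+\kappa^2)+(1-\omega)(\tau_1^2+\tau_2^2)
 \le\Phi_*-\omega\big(\tfrac78\Phi_*-\mu\big).
\end{align*}
Since $\omega\ge\bar x+y$, this proves (b).

\medskip
(c) Now \eqref{eq:Bk} is a single block diagonal matrix $B$. Let
$g_{\nu1}\ge g_{\nu2}$ be the two largest eigenvalues of block $\nu$ of
$B^2$. Taking eigenvectors of $B$ as columns shows that
$g_{\nu1}+g_{\nu2}\le\mu$ and $g_{11}+g_{21}\le\Phi_*$. Hence
\begin{align*}
 \Phi\le\tr(X\tp B^2X)
 &\le y(g_{11}+g_{12})+\bar x(g_{21}+g_{22})+(x-y)(g_{11}+g_{21})\\
 &\le\Phi_*-(\bar x+y)(\Phi_*-\mu),
\end{align*}
and we conclude as in (b).
\end{proof}

Part (a) can be tested without solving a global problem, since $\mu_\nu$ is
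at most the sum of the two largest eigenvalues of $\sum_kA_{\nu k}^2$. Part
(c) shows that for rank $(2,2,1)$ the uniqueness assumption of \cite{ed} can
be removed at no cost.

\subsection{Any Number of Blocks and Any Rank}

For general $q$ the matrices $X_\nu\tp X_\nu$ need not commute, and there is
no CS decomposition. We instead diagonalize each of them separately and round
its eigenvalues at a common threshold. Averaging over thresholds is the
device familiar from proofs of Cheeger's inequality \cite{chung}.

\begin{theorem}\label{thm:general}
Let $q$, $r$ and $s$ be arbitrary, and let the tensor \eqref{eq:blockdiag} be
$(\sigma,\rho)$-separated at $\br$.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:growth} holds with
$\gamma=\frac12(\sigma-4\rho)$. Thus, if $\sigma>4\rho$, every solution has
block form of type $\br$.
\item[(b)] If $r_\nu\le1$ for all $\nu$, then \eqref{eq:growth} holds with
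$\gamma=\sigma-2\rho$. In particular, if $\br=\one$ and $\sigma>2\rho$, every
solution is in indicator form.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X\in\St(m,r)$ and $Z\in\St(n,s)$. Write the singular value
decompositions as
\begin{equation}\label{eq:svd}
 X_\nu=\sum_{i=1}^r\sqrt{x_{\nu i}}\,u_{\nu i}v_{\nu i}\tp,\qquad
 \text{and put}\quad a^\nu_{ij}=\cA_\nu\cdot(u_{\nu i},u_{\nu j},Z).
\end{equation}
Here $v_{\nu1},\dots,v_{\nu r}$ is an orthonormal basis of $\RR^r$. The
$u_{\nu i}$ with $x_{\nu i}>0$ are orthonormal, and the others are set to
zero. Let $H(x,y)=2xy/(x+y)$ be the harmonic mean, with $H(0,0)=0$, and
define
\[
 h_{\nu i}=H(x_{\nu1},x_{\nu i})\in[0,1].
\]
Since $H$ is nondecreasing in each argument, $h_{\nu i}$ is nonincreasing in
$i$, and $H(x_{\nu i},x_{\nu j})\le\min(h_{\nu i},h_{\nu j})$.

For $0<t<1$ let $k_\nu(t)$ be the number of indices $i$ with $h_{\nu i}>t$.
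These indices have $x_{\nu i}>0$, so $\bk(t)$ is a type, and the vectors
$u_{\nu i}$, $i\le k_\nu(t)$, define a matrix in block form of that type. By
Lemma~\ref{lem:harmonic} in Appendix~\ref{app:harmonic},
\[
 \Phi(X,Z)\le\sum_\nu\sum_{i,j}\min(h_{\nu i},h_{\nu j})\|a^\nu_{ij}\|^2
 =\int_0^1\sum_\nu\sum_{i,j\le k_\nu(t)}\|a^\nu_{ij}\|^2\,dt
 \le\int_0^1\beta(\bk(t))\,dt .
\]
Now $(r_\nu-k_\nu(t))_+$ counts the $i\le r_\nu$ with $h_{\nu i}\le t$, and
$(k_\nu(t)-r_\nu)_+$ counts the $i>r_\nu$ with $h_{\nu i}>t$. Integration of
\eqref{eq:sep} therefore gives
\[
 \Phi(X,Z)\le\beta(\br)-\sigma\sum_\nu\sum_{i\le r_\nu}(1-h_{\nu i})
 +\rho\sum_\nu\sum_{i>r_\nu}h_{\nu i}.
\]
We have $h_{\nu i}\le2x_{\nu i}$, so by \eqref{eq:ell} the second double sum
is at most $2\ell(X)$. We also have $h_{\nu i}\le(1+x_{\nu i})/2$, so the
first is at least $\ell(X)/2$. This proves (a). If all $r_\nu\le1$, then the
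first double sum equals $\ell(X)$, because $h_{\nu1}=x_{\nu1}$. This proves
(b).
\end{proof}

For indicator forms the gap conditions follow from estimates on the
individual blocks. Put $\beta_\nu(0)=0$ and
\begin{equation}\label{eq:betanu}
 \beta_\nu(p)=\max_{Y\in\St(m_\nu,p)}\sum_k\|Y\tp A_{\nu k}Y\|^2 .
\end{equation}

\begin{corollary}\label{cor:check}
Let $r=q$ and $s\ge\min(q,n)$. Suppose that $\tau,g_1,g_2\ge0$ satisfy
$\beta_\nu(1)\ge\tau$ and $\beta_\nu(p)\le g_1+(p-1)g_2$ for all $\nu$ and
$1\le p\le m_\nu$. If $g_1+g_2<\frac32\tau$, then every solution is in
indicator form. For $q=2$ and $m_1,m_2\ge2$ it suffices that
$g_1+g_2\le\frac74\tau$.
\end{corollary}

\begin{proof}
Always $\beta(\bk)\le\sum_\nu\beta_\nu(k_\nu)$. Equality holds for
$\bk=\one$, since the range of $Z$ can be chosen to contain the $q$ vectors
$\cA_\nu\cdot(u_\nu,u_\nu,I)$, where $u_\nu$ attains $\beta_\nu(1)$. As
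$g_1\ge\tau$, we have $\beta_\nu(p)-\beta_\nu(1)\le(p-1)(g_1+g_2-\tau)$ for
$p\ge2$. Thus $\cA$ is $(\tau,g_1+g_2-\tau)$-separated at $\one$, and
Theorem~\ref{thm:general}(b) applies. For $q=2$ we have $\Phi_*\ge2\tau$ and
$\mu\le g_1+g_2$, and Theorem~\ref{thm:two}(a) applies.
\end{proof}

Suppose, for instance, that each $A_{\nu k}$ is a normalized adjacency matrix
with one eigenvalue $1$ and the others in $[-\lambda,\lambda]$. Suppose also
that each block has a unit vector $u_\nu$ with
$u_\nu\tp A_{\nu k}u_\nu\ge\kappa>0$ for all $k$. Then we can take
$\tau=n\kappa^2$, $g_1=n$ and $g_2=n\lambda^2$, and the two conditions become
$1+\lambda^2<\frac32\kappa^2$ and $1+\lambda^2\le\frac74\kappa^2$. This makes
precise the expectation in \cite[Section 5]{ed} that normalized and well
connected blocks lead to indicator form.

\section{Tensors that are Nearly Reducible}
\label{sec:pert}

Given a partition of the indices, any (1,2)-symmetric tensor can be written
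$\widetilde\cA=\cA+\cE$, where $\cA$ is block diagonal and $\cE$ has zero
diagonal blocks. Let $\widetilde\Phi$ and $\widetilde\Phi_*$ refer to
$\widetilde\cA$, and put
\[
 \alpha=\max\|\cA\cdot(v,X,Z)\|,\qquad
 \varepsilon=\max\|\cE\cdot(V,X,Z)\| ,
\]
with maxima over unit vectors $v$, over $V,X\in\St(m,r)$, and over
$Z\in\St(n,s)$. Clearly $\alpha\le\|\cA\|$ and $\varepsilon\le\|\cE\|$, but
both involve only low-rank projections of the tensors.

\begin{theorem}\label{thm:pert}
Assume that $\cA$ satisfies \eqref{eq:growth} with $\gamma>0$. Let
$\eta\ge0$, and let $X\in\St(m,r)$ and $Z\in\St(n,s)$ satisfy
$\widetilde\Phi(X,Z)\ge\widetilde\Phi_*-\eta$. Then
\[
 \sqrt{\ell(X)}\le\frac{8\alpha\varepsilon}{\gamma}
 +\sqrt{\frac{\varepsilon^2+\eta}{\gamma}} .
\]
\end{theorem}

\begin{proof}
For a block diagonal $Y$ and any $Z'$, the tensors $\cA\cdot(Y,Y,Z')$ and
$\cE\cdot(Y,Y,Z')$ have disjoint supports and are therefore orthogonal. In
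particular $\widetilde\Phi_*\ge\beta(\br)$. With $\ell=\ell(X)$ and
$C=\langle\cA\cdot(X,X,Z),\cE\cdot(X,X,Z)\rangle$, it follows that
\begin{equation}\label{eq:basic}
 \beta(\br)-\eta\le\widetilde\Phi(X,Z)
 \le\beta(\br)-\gamma\ell+2C+\varepsilon^2 .
\end{equation}
Let the block diagonal matrix $Y$ attain the minimum defining $\ell$. Put
$P=XX\tp$, $Q=YY\tp$ and $\Delta=P-Q$. Then $\|\Delta\|^2=2\ell$, and the
spectral decomposition $\Delta=\sum_i\delta_iv_iv_i\tp$ has at most $2r$
nonzero terms. Define $E_k$ from $\cE$ as $B_k$ is defined from $\cA$ in
\eqref{eq:Bk}. We have $C=\sum_k\tr(B_kPE_kP)$, while
$\sum_k\tr(B_kQE_kQ)=0$ by the orthogonality above. Consequently
\begin{align*}
 C&=\sum_k\tr(B_k\Delta E_kP)+\sum_k\tr(B_kQE_k\Delta)\\
 &=\sum_i\delta_i\langle\cA\cdot(v_i,X,Z),\cE\cdot(v_i,X,Z)\rangle
 +\sum_i\delta_i\langle\cA\cdot(v_i,Y,Z),\cE\cdot(v_i,Y,Z)\rangle .
\end{align*}
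Splitting the $v_i$ into two groups of at most $r$ vectors gives
$\sum_i\|\cE\cdot(v_i,X,Z)\|^2\le2\varepsilon^2$, and likewise for $Y$. By
the Cauchy--Schwarz inequality each of the two sums is at most
$\alpha\sqrt{2\ell}\,\sqrt2\,\varepsilon$. So
$C\le4\alpha\varepsilon\sqrt\ell$, and \eqref{eq:basic} becomes
$\gamma\ell\le8\alpha\varepsilon\sqrt\ell+\varepsilon^2+\eta$. Solving for
$\sqrt\ell$ gives the bound.
\end{proof}

Neither problem is required to have a unique or isolated solution. When
$\br=\one$, the bound also controls the partition. With $Y$ as in the proof,
choose an orthogonal $R$ such that $Y\tp XR$ is symmetric positive
semidefinite. Its eigenvalues $c_i$ lie in $[0,1]$, so
$\|XR-Y\|^2=2\sum(1-c_i)\le2\sum(1-c_i^2)=2\ell(X)$. Assign each index to the
column in which its row of $XR$ has the largest modulus. A wrongly assigned
row has at least half of its squared norm in positions where $Y$ vanishes.
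Hence the wrongly assigned rows have total squared norm at most $4\ell(X)$,
out of $\|X\|^2=q$.

\section{Examples}
\label{sec:examples}

The three examples of this section prove that the constants are optimal.

\begin{theorem}\label{thm:sharp}
There are positive graph tensors with the following properties.
\begin{enumerate}
\item[(a)] For each $c<8/7$, one of size $4\times4\times2$, with $q=r=s=2$
and $\Phi_*>c\mu$, for which some solution does not have block form; and one
with $q=r=2$, $s=3$ and $\Phi_*>c\mu$, for which no solution has block form.
\item[(b)] For each $c<2$, with suitable $q=r$ and $s$, one that is
$(\sigma,\rho)$-separated at $\one$ with $\sigma>c\rho$, for which no
solution has block form.
\item[(c)] For each $c<4$, with $q=2$ and suitable $\br$ and $s$, one that is
$(\sigma,\rho)$-separated at $\br$ with $\sigma>c\rho$, for which no solution
has block form.
\end{enumerate}
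\end{theorem}

We may assume $c>1$. By Lemma~\ref{lem:transfer} in
Appendix~\ref{app:transfer}, for the three assertions that no solution has
block form it is enough to construct nonnegative tensors with $m_\nu\ge r$.
In all the examples $s=n$, so that we can take $Z=I$, and
$\beta(\bk)=\sum_\nu\beta_\nu(k_\nu)$ in the notation \eqref{eq:betanu}.

\subsection{Rank Two}

\begin{example}[The constant $8/7$]\label{ex:two}
Let $1<a<\sqrt{3/2}$, and let $p_1,p_2,p_3\in\RR^n$ be unit vectors with
$p_3$ orthogonal to $p_1$ and $p_2$. Define two $2\times2\times n$ blocks by
their mode-3 fibers,
\[
 \cA_1=\begin{pmatrix}2p_1&ap_3\\ap_3&p_2\end{pmatrix},\qquad
 \cA_2=\begin{pmatrix}p_1&ap_3\\ap_3&2p_2\end{pmatrix}.
\]
Then $\mu=5+2a^2<8$. The matrix $X(y)$ with columns
$(\sqrt{\bar y},0,\sqrt y,0)\tp$ and $(0,\sqrt y,0,\sqrt{\bar y})\tp$ gives
\[
 \Phi(X(y),I)=2\psi(y),\qquad\psi(y)=(2-y)^2+4a^2y\bar y .
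\]
Since $\psi(0)=4$, $\psi(1)=1$ and $\psi'(0)=4(a^2-1)>0$, the maximum
$\psi_*>4$ on $[0,1]$ is attained only at an interior point $y_*$. The matrix
$X(y_*)$ does not have block form, as $X_1\tp X_1$ is not a projector.
Moreover $\Phi_*/\mu>8/(5+2a^2)$, which exceeds $c$ when $a$ is close to $1$.

For $u=(\sqrt{\bar y},\pm\sqrt y)\tp$ we have
\[
 \|\cA_1\cdot(u,u,I)\|^2=\psi(y)-4(1-p_1\tp p_2)\,y\bar y,
\]
and the same holds for $\cA_2$ with the coordinates of $u$ reversed.

First let $n=3$ and let the $p_i$ be the coordinate vectors. The tensor is
nonnegative, and both $\beta(1,1)$ and $\mu$ are less than $2\psi_*$. Thus no
solution has block form. The inequalities are strict, so they persist for all
nearby block diagonal tensors. By Proposition~\ref{prop:unique}, uniqueness
fails on this whole open set.

Next let $n=2$, $p_1=p_2=(1,1)\tp/\sqrt2$ and $p_3=(1,-1)\tp/\sqrt2$. Now the
best value among block forms is $\beta(1,1)=2\psi_*$. Either $X(y_*)$ is a
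solution, or no solution has block form. In both cases there is a solution
without block form. Reverse the coordinates in the second block, and then
pass to the basis $(1,\pm1)\tp/\sqrt2$ in each block. This does not affect
the properties above, and the two slices of either block become
\[
 \frac1{2\sqrt2}\begin{pmatrix}3+2a&1\\1&3-2a\end{pmatrix},\qquad
 \frac1{2\sqrt2}\begin{pmatrix}3-2a&1\\1&3+2a\end{pmatrix}.
\]
They are positive and have the same spectral radius, so a multiple of the
tensor is a positive graph tensor. This proves Theorem~\ref{thm:sharp}(a).
\end{example}

\subsection{Higher Ranks}

The remaining examples have one slice per edge. Let $V$ be a finite set, and
index the coordinates of every block by $V\cup\{0\}$. Block $\nu$ is given by
symmetric weights $w^\nu_{ij}\ge0$, with $w^\nu_{0j}=0$ for $j\in V$. Weights
that are not specified below are zero. The slices are indexed by unordered
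pairs $\{i,j\}$, and block $\nu$ of such a slice is
\[
 \sqrt{w^\nu_{ij}/2}\;(e_ie_j\tp+e_je_i\tp)\quad\text{if }i\ne j,\qquad
 \sqrt{w^\nu_{ii}}\;e_ie_i\tp\quad\text{if }i=j .
\]
Then $\beta_\nu(k)$ is the maximum, over orthogonal projectors $P$ of rank
$k$, of
\[
 \Psi_\nu(P)=\sum_{i<j}w^\nu_{ij}(P_{ii}P_{jj}+P_{ij}^2)
 +\sum_iw^\nu_{ii}P_{ii}^2 .
\]
Say that the block has \emph{load} at most $\omega$ if each edge and loop in
$V$ can be assigned to one of its end points so that no vertex receives a
total weight above $\omega$. Suppose this holds, and that
$w^\nu_{ij}\le\delta$ for $i\neq j$. From $0\le P_{ii}\le1$ and
$\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$ we get
\begin{equation}\label{eq:load}
 \Psi_\nu(P)\le w^\nu_{00}P_{00}+\omega p+\delta\min(p,|V|-p),\qquad
 p=\sum_{i\in V}P_{ii}=k-P_{00}.
\end{equation}
In particular, if the load is at most $1$ and
$w^\nu_{00}=\sigma\ge1+\delta$, then
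\begin{equation}\label{eq:light}
 \beta_\nu(1)=\sigma,\qquad\beta_\nu(k)\le\sigma+(1+\delta)(k-1)
 \quad\text{for }k\ge1 .
\end{equation}

The competing matrices $X$ have one column for each vertex $i$ in some set.
That column has the entry $\sqrt{\xi_{\nu i}}$ in position $i$ of block $\nu$
and zeros elsewhere, where $\sum_\nu\xi_{\nu i}=1$. The columns are
orthonormal, and, summing over pairs and loops in the set,
\begin{equation}\label{eq:mixed}
 \Phi(X,I)=\sum_{\{i,j\}}\Big(\sum_\nu
 \sqrt{w^\nu_{ij}\,\xi_{\nu i}\,\xi_{\nu j}}\Big)^2 .
\end{equation}
Our choices of $\xi$ decay geometrically from layer to layer. They are
modelled on the test vectors in Nilli's proof of the Alon--Boppana bound
\cite{nilli}.

\begin{example}[The constant $2$]\label{ex:many}
Fix $\sigma\in(c,2)$, and choose integers $D\ge3$, $L\ge2$ and $d$ so large
that
\[
 c(1+1/d)<\sigma<2(1-1/L)^2(1-1/D).
\]
Finite $D$-regular graphs of arbitrarily large girth exist \cite{sachs}. Let
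$G$ be one with girth greater than $2L+2$, so that every ball of radius $L$
induces a tree. Let $V$ consist of $d$ copies of each vertex of $G$, and
write $i'$ for the vertex of which $i$ is a copy. There is one block for each
$\nu\in V$, and $q=r=|V|$.

Put $w^\nu_{00}=\sigma$, and put $w^\nu_{ij}=1/d$ if $i'j'$ is an edge of the
ball of radius $L$ around $\nu'$. Assigning each edge to the end point
farther from $\nu'$ shows that the load is at most $1$. By \eqref{eq:light}
the tensor is $(\sigma,1+1/d)$-separated at $\one$, and every block form with
$r$ columns has value at most $r\sigma$.

If the distance $h$ from $\nu'$ to $i'$ satisfies $1\le h\le L$, let
\[
 \xi_{\nu i}=\frac1{dLD(D-1)^{h-1}},
\]
and otherwise let $\xi_{\nu i}=0$. Then $\sum_\nu\xi_{\nu i}=1$. Let $i'j'$
be an edge of $G$ and $1\le h\le L-1$. There are $2d(D-1)^h$ blocks $\nu$ for
which the distances from $\nu'$ to the two end points are $h$ and $h+1$.
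Hence the inner sum in \eqref{eq:mixed} equals
\[
 \sum_{h=1}^{L-1}\frac{2d(D-1)^h}{\sqrt d\;dLD(D-1)^{h-1/2}}
 =\frac{2(L-1)\sqrt{D-1}}{\sqrt d\,LD}.
\]
There are $rdD/2$ such pairs $\{i,j\}$, and so
$\Phi(X,I)=2r(1-1/L)^2(1-1/D)>r\sigma$. No solution has block form, which
proves Theorem~\ref{thm:sharp}(b).
\end{example}

\begin{example}[The constant $4$]\label{ex:four}
Fix $\omega\in(c,4)$. Choose first $D$ and then $L$ so large that, with
$\delta=4/D$, $\sigma=\omega-\delta$ and $\rho=1+\delta$,
\begin{equation}\label{eq:DL}
 \sigma>c\rho,\qquad(L-1)\big(2\sqrt\omega-\omega(1+1/D)\big)>\omega .
\end{equation}
Let $V$ be the disjoint union of layers $V_1,\dots,V_{L+1}$ with
$|V_h|=D^h$, and let $q=2$ and $\br=(|V|,1)$. Put
\[
 w^1_{ij}=\omega D^{-h-1},\qquad w^2_{ij}=D^{-h},\qquad
 i\in V_h,\ j\in V_{h+1},\ 1\le h\le L,
\]
together with $w^1_{ii}=\omega$ for $i\in V_{L+1}$, and $w^2_{00}=\sigma$.
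All weights other than loops are at most $\delta$.

In block 1 assign each edge to its end point in the smaller layer. Every
vertex of $V$ then receives exactly $\omega$. The coordinate projector on $V$
and \eqref{eq:load} give
\[
 \beta_1(|V|)=\omega|V|,\qquad\beta_1(k)\le\omega|V|-\sigma(|V|-k)_+ .
\]
In block 2 assign each edge to its end point in the larger layer. The load is
at most $1$, and \eqref{eq:light} applies. Thus the tensor is
$(\sigma,\rho)$-separated at $\br$. As $\sigma>\rho$, no block form with $r$
columns has a value above $\beta(\br)=\omega|V|+\sigma$.

For $0\le t\le1$ take $\xi_{20}=1$, $\xi_{2i}=tD^{-h}$ for $i\in V_h$ with
$h\le L$, and $\xi_{2i}=0$ for $i\in V_{L+1}$. Let $\xi_{1i}=1-\xi_{2i}$. At
$t=0$ the value \eqref{eq:mixed} is $\beta(\br)$. For $h\le L-1$ the edges
between $V_h$ and $V_{h+1}$ contribute
\[
 \Big(\sqrt{\omega(D^h-t)(1-tD^{-h-1})}+tD^{-h/2}\Big)^2,
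\]
whose derivative at $t=0$ is $2\sqrt\omega-\omega(1+1/D)$. The edges between
$V_L$ and $V_{L+1}$ contribute $\omega(D^L-t)$, and the loops contribute a
constant. By \eqref{eq:DL} the total derivative is positive. So
$\Phi_*>\beta(\br)$ and no solution has block form, which proves
Theorem~\ref{thm:sharp}(c).
\end{example}

\section{Conclusions}
\label{sec:conclusions}

A best approximation of a block diagonal tensor can mix the blocks, even when
there is a gap that would exclude this for a matrix. We have found the gap
ratios that exclude it for tensors: $8/7$ for two blocks and rank $(2,2,s)$,
and, in terms of Definition~\ref{def:sep}, $2$ for one vector per block and
$4$ in general. Above these thresholds no uniqueness assumption is needed,
and the block structure is stable under off-diagonal perturbations, with an
explicit bound.

The constants $2$ and $4$ are optimal uniformly in $q$, $r$ and $s$. We have
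not determined the best constants in Theorem~\ref{thm:general} for fixed
values of these parameters.

\appendix

\section{A Harmonic Mean Inequality for the Core}
\label{app:harmonic}

The following lemma is a form of the monotonicity of the Bures metric in
matrix information geometry, see Petz \cite{petz}. We give a direct proof.

\begin{lemma}\label{lem:harmonic}
Let $\cA$ have the structure \eqref{eq:blockdiag}. In the notation
\eqref{eq:svd},
\[
 \Phi(X,Z)\le\sum_\nu\sum_{i,j}H(x_{\nu i},x_{\nu j})\,\|a^\nu_{ij}\|^2 .
\]
\end{lemma}

\begin{proof}
The slices of the core are
$F_k=\sum_{\nu,i,j}\sqrt{x_{\nu i}x_{\nu j}}\,(a^\nu_{ij})_k\,
v_{\nu i}v_{\nu j}\tp$. Let $f^\nu_{ij}\in\RR^s$ have the components
$v_{\nu i}\tp F_kv_{\nu j}$. Since $xy=H(x,y)(x+y)/2$, the Cauchy--Schwarz
inequality gives
\begin{align*}
 \Phi&=\sum_{\nu,i,j}\sqrt{x_{\nu i}x_{\nu j}}\,
 \langle a^\nu_{ij},f^\nu_{ij}\rangle\\
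 &\le\Big(\sum_{\nu,i,j}H(x_{\nu i},x_{\nu j})\|a^\nu_{ij}\|^2\Big)^{1/2}
 \Big(\sum_{\nu,i,j}\frac{x_{\nu i}+x_{\nu j}}2\|f^\nu_{ij}\|^2\Big)^{1/2}.
\end{align*}
As $F_k$ is symmetric, the last sum equals
\[
 \sum_{k,\nu,i}x_{\nu i}\|F_kv_{\nu i}\|^2
 =\sum_k\tr\Big(F_k^2\sum_\nu X_\nu\tp X_\nu\Big)=\Phi .
\]
The result follows on dividing by $\Phi^{1/2}$, the case $\Phi=0$ being
trivial.
\end{proof}

\section{From Nonnegative Tensors to Positive Graph Tensors}
\label{app:transfer}

\begin{lemma}\label{lem:transfer}
Fix $q$, $r$ and $s$, and let the tensor \eqref{eq:blockdiag} be nonnegative
with all $m_\nu\ge r$. There are positive graph tensors $\cA^{(N)}$ with $q$
blocks, and a number $\kappa>0$, such that as $N\to\infty$
\[
 \Phi^{(N)}_*/N\to\kappa\Phi_*,\qquad
 \beta^{(N)}(\bk)/N\to\kappa\beta(\bk)\quad\text{for every type }\bk .
\]
Consequently, for $c>0$, each of the following properties passes from $\cA$
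to $\cA^{(N)}$ for large $N$: no solution has block form; $\Phi_*>c\mu$ (when
$q=r=2$); the tensor is $(\sigma,\rho)$-separated at $\br$ for some
$\sigma>c\rho$.
\end{lemma}

\begin{proof}
After a scaling, which accounts for $\kappa$, all $A_{\nu k}$ have spectral
radius at most $1$. Add $N$ coordinates to each block. Define tensors $\cB$
and $\cD$ with slices indexed by $(k,j)$, $1\le k\le n$, $1\le j\le N$, whose
$\nu$th blocks are
\[
 \diag(A_{\nu k},0)\qquad\text{and}\qquad\diag(0,e_je_j\tp),
\]
respectively. The tensor $\cB$ is $\sqrt N$ times an isometric embedding of
$\cA$. Thus $\cB\cdot(X,X,Z)=\sqrt N\,\cA\cdot(X',X',Z')$, where $X'$ and
$Z'$ have spectral norm at most $1$, and $X'$ is block diagonal if $X$ is.
Each of them is a matrix with orthonormal columns times a square contraction,
blockwise in the block diagonal case. Therefore the optimal values for $\cB$
are exactly $N\Phi_*$ and $N\beta(\bk)$.

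For fixed $k$ the slices of $\cD$ are mutually orthogonal projectors, so
$\|\cD\cdot(X,X,Z)\|^2\le nqr$ whenever $X$ has at most $qr$ orthonormal
columns. Every block of every slice of $\cB+\cD$ is nonnegative with spectral
radius $1$. Add a small positive number to all entries of these blocks, and
divide each by its new spectral radius. This yields a positive graph tensor
$\cA^{(N)}$, and we can arrange that $\|\cA^{(N)}-\cB-\cD\|\le1$. The square
roots of the optimal values for $\cA^{(N)}$ and $\cB$ then differ by at most
$\sqrt{nqr}+1$, which proves the limits.

The first two properties consist of finitely many strict inequalities between
$\Phi_*$ and the $\beta(\bk)$. For the third, replace $(\sigma,\rho)$ by
$(\sigma-\epsilon,\rho+\epsilon)$, with $\epsilon>0$ so small that the ratio
still exceeds $c$. Then \eqref{eq:sep} is strict for each $\bk\ne\br$. Hence
it holds for $\cA^{(N)}$, with the two constants multiplied by $\kappa N$,
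when $N$ is large.
\end{proof}

\end{document}
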